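# Sharp comparisons of order-$m$ and quantile frontiers on average over the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected maximum output frontier of order $m$ is linked to the quantile frontier of level $2^{-1/m}$. Simulations suggest that the first is estimated more precisely, but at a fixed level this can fail. We ask what holds for all production processes when the order is not fixed in advance. We draw the level at random, with a logistic logit centred at any fixed nonnegative value, and pair it with its linked order. For every nondegenerate output law with bounded support, the ratio of the average mean squared errors of the two estimators is asymptotically at most $2\log^2 2\approx0.961$. This follows from a variance inequality valid at every sample size, whose remainder is carried by the highest order statistics. Under any contamination, the average squared displacement of the order-$m$ frontiers is at most $\pi\log2\approx2.178$ times that of the quantile frontiers. Both constants are sharp. Finally, when the quantile density is regularly varying at the frontier and the two estimators have the same target, their variance ratio at high orders has a limit below $0.779$, whatever the tail exponent.

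*JEL classification:* C13; C14; D20

*Key words:* partial frontiers, relative efficiency, order statistics, Hilbert-type inequalities.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a production unit with inputs $X\in\mathbb R_+^p$ and output $Y\ge0$. Fix $x$ with $\mathbb P(X\le x)>0$, and call the units with $X_i\le x$ its *peers*. Let $F$ be the distribution function of $Y$ given $X\le x$, and $q$ its quantile function. The right endpoint $\varphi$ of $F$, assumed finite, is the full frontier at $x$. We drop $x$ from the notation.

Two families of partial frontiers approach $\varphi$ from below. They are the order-$m$ frontiers $\xi_m=\int_0^\varphi(1-F^m(y))\,dy$ of Cazals et al (2002) and the order-$\alpha$ frontiers $q_\alpha=q(\alpha)$ of Aragon et al (2005). Their estimators $\hat\xi_m$ and $\hat q_\alpha$ use the empirical distribution $\hat F$ of the peers' outputs in place of $F$.

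Daouia and Gijbels (2011) observed that $\xi_m$ and $q_{\alpha(m)}$, with $\alpha(m)=2^{-1/m}$, are the mean and the median of the largest of $m$ outputs. They proved that a single outlier can carry $\hat\xi_m$ to infinity, whereas $\hat q_\alpha$ has a positive breakdown value. They also credited $\hat\xi_m$ with greater efficiency, on the evidence of simulations from a Cobb–Douglas model. Later work allowed $m$ to grow with $n$ (Daouia et al 2012) and extended the link to real orders under the name of extremiles (Daouia et al 2019). To our knowledge, no efficiency comparison valid for all output laws is available.

No such comparison can hold at a fixed level. A narrow peak in the density at $q_\alpha$ makes the asymptotic variance of $\hat q_\alpha$ as small as we please, and it leaves that of $\hat\xi_m$ almost unchanged. But the order is a tuning parameter, and practitioners inspect a range of its values. This leads to our question. *Can a production process favour the quantile frontiers on average over such a range? And how much of their advantage in robustness survives the averaging?*

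The two estimators have different targets. Both are equivariant under changes of location and scale, however, so comparing their accuracy is meaningful in the sense argued by Bickel and Lehmann (1975). Those authors bound the efficiency of one location measure relative to another over all laws, in the tradition of Hodges and Lehmann (1956) and Chernoff and Savage (1958). Here no bound of that kind is possible for a single pair, and we obtain one for the two families. Our tools are the correlation bound for order statistics of Székely and Móri (1985) and Schur's weighted form of the Cauchy–Schwarz inequality, as used for Hilbert's inequality in Hardy et al (1952, Chapter IX).

In Section 2 we prove the finite-sample variance inequality. We deduce that, for the averages defined there, the order-$m$ family is asymptotically the more accurate one under every nondegenerate bounded law. Neither a density nor an extreme-value condition is needed. Section 3 gives the corresponding bound under contamination. Section 4 treats single high orders under a regularly varying quantile density, including the case of a common target. Section 5 gives numerical values and Section 6 concludes. Proofs are in the Appendix.

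## 2 Efficiency

Throughout, $c=\log2$. To attach an integer order to every level $\alpha\in\,]0,1[$, put
$$m_\alpha=\Big\lceil \frac{c\,\alpha}{1-\alpha}\Big\rceil .$$
This inverts the link. Indeed, $c\alpha/(1-\alpha)$ lies below the real solution $c/\log(1/\alpha)$ of $\alpha=2^{-1/m}$, at a distance less than $c/2$. Hence $m_\alpha$ is an integer adjacent to that solution, and $m_{\alpha(m)}=m$ for every integer $m\ge1$.

Given $M\ge1$, let $A$ be a random level, independent of the data, such that
$$\frac A{1-A}=M\,\frac U{1-U},\qquad U\text{ uniform on }]0,1[.$$
Thus the logit of $A$ is logistic with centre $\log M$. For $M=1$ the level is uniform. For $M=19$ its median is $0.95$ and its quartiles are about $0.86$ and $0.98$. With $\beta=M-1$, the variable $1-A$ has density $M(1+\beta s)^{-2}$ on $]0,1[$, and
$$p_m:=\mathbb P(m_A=m)=\frac{cM}{(cM+m-1)(cM+m)},\qquad m\ge1. \tag{2.1}$$

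We work conditionally on the number $N\ge1$ of peers. Their outputs then form a sample from $F$, which we order as $Z_1\ge\dots\ge Z_N$. Put $h_k=k/N$ and $V_k=\operatorname{Var}Z_k$. The estimator $\hat q_A$ equals $Z_k$ with probability
$$\omega_k=\mathbb P(h_{k-1}\le 1-A<h_k)=\frac{M/N}{(1+\beta h_{k-1})(1+\beta h_k)} . \tag{2.2}$$
So the average variance of the quantile frontiers is $\sum_k\omega_kV_k$.

When $q$ is absolutely continuous, we also consider the asymptotic variances of $\sqrt N\hat\xi_m$ and $\sqrt N\hat q_\alpha$. With $r(s)=q'(1-s)$, they are
$$\sigma_m^2=m^2\!\int_0^1\!\!\int_0^1\{(1-s)(1-t)\}^{m-1}(s\wedge t-st)\,r(s)r(t)\,ds\,dt,\qquad \tau_\alpha^2=\alpha(1-\alpha)\,r^2(1-\alpha). \tag{2.3}$$
Up to the common factor $1/\mathbb P(X\le x)$, these are formulas (4.2) and (4.3) of Daouia and Gijbels (2011).

**Theorem 2.1.** *Let $M\ge1$ and let $F$ have bounded support.*

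*(i) For every $N\ge1$,*
$$\sum_{m\ge1}p_m\operatorname{Var}\hat\xi_m\;\le\;\sum_{k=1}^N\Big(2\log^22+\frac4k\Big)\,\omega_kV_k .$$

*(ii) If $q$ is absolutely continuous, then $\mathbb E\,\sigma^2_{m_A}\le 2\log^22\;\mathbb E\,\tau_A^2$.*

Some remainder is needed in (i), since all the estimators coincide when $N=1$. For a fixed law and a fixed $M$, both the remainder and the bias of $\hat\xi_m$ become negligible as $N$ grows. Define the average mean squared errors
$$R_\xi(N)=\mathbb E(\hat\xi_{m_A}-\xi_{m_A})^2,\qquad R_q(N)=\mathbb E(\hat q_A-q_A)^2 .$$

**Theorem 2.2.** *Fix $M\ge1$. For every nondegenerate $F$ with bounded support,*
$$\limsup_{N\to\infty}\frac{R_\xi(N)}{R_q(N)}\le 2\log^22=0.9609\ldots$$
*The constant is sharp for each $M$. For the laws $F(y)=1-(1-y)^\rho$ on $[0,1]$, both $\liminf_N R_\xi(N)/R_q(N)$ and $\mathbb E\sigma^2_{m_A}/\mathbb E\tau^2_A$ tend to $2\log^22$ as $\rho\to\infty$.*

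**Remark 2.1.** Atoms, gaps in the support and singular components are all allowed. The upper bound also holds without conditioning on $N$, as $n\to\infty$, if the estimators are set to zero when there are no peers. Indeed, the proof gives $R_q(N)\ge \operatorname{Var}(Y\mid X\le x)/(Mn)$, while the probability that $N$ stays below a given bound is exponentially small in $n$.

**Remark 2.2.** Theorem 2.1 is linear in the law of $A$, so it extends to any mixture over $M\ge1$. The mixtures include all densities proportional to $(1-\alpha)^{-\kappa}$ with $0<\kappa<1$, because $\int_0^\infty\beta^{\kappa-1}(1+\beta s)^{-2}d\beta$ is proportional to $s^{-\kappa}$.

**Remark 2.3.** The median link is close to the last one for which the conclusion can hold. Suppose that $c$ is replaced by $c'>0$ in the definition of $m_\alpha$, which corresponds to the link $\alpha^m=e^{-c'}$. The sharpness proof then gives ratios with lower limit at least $2c'\log2$. This exceeds one as soon as $e^{-c'}<0.486$.

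## 3 Robustness

Let stars denote the estimators computed from a contaminated sample. The contamination may change inputs, outputs and the number of peers. At a fixed pair of orders, the displacement of $\hat\xi_m$ can be arbitrarily large while that of $\hat q_{\alpha(m)}$ is zero. On average over the order, the loss is bounded.

**Theorem 3.1.** *Let $M\ge1$. For any two samples, each containing at least one peer,*
$$\mathbb E_A\big(\hat\xi^*_{m_A}-\hat\xi_{m_A}\big)^2\le \pi\log2\;\,\mathbb E_A\big(\hat q^*_A-\hat q_A\big)^2 ,$$
*where $\mathbb E_A$ averages over the level only. For each $M$ and each $\varepsilon\in\,]0,1[$, the constant is the best possible over all sample sizes, even if at most a fraction $\varepsilon$ of the peers' outputs is changed.*

For $M=1$, this follows from the classical inequality $\sum_{j\ge0}(\int_0^1u^jf(u)\,du)^2\le\pi\int_0^1f^2$ (Hardy et al 1952, Chapter IX).

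**Remark 3.1.** Each $\hat\xi_m$ is an average of sample quantiles, so one might attribute Theorem 2.2 to Jensen's inequality. Theorem 3.1 shows that this is not the explanation: the averaging can inflate a squared error by a factor $2.178$. Sampling errors escape this inflation because distant order statistics are weakly correlated.

## 4 High orders and a common target

Near the frontier, a regularity condition allows a comparison order by order. Assume that

**(RV)** $q$ is absolutely continuous, and $r(s)=q'(1-s)$ is continuous for small $s>0$ and regularly varying at $0$ with index $\gamma-1$, where $\gamma=1/\rho>0$.

This is a differentiable version of condition (4.4) in Daouia and Gijbels (2011), with tail exponent $\rho$. Put
$$b(\gamma)=\frac{\Gamma(\gamma+\frac12)}{\sqrt\pi\,\Gamma(\gamma+1)},\qquad L(\gamma,\lambda)=\lambda^{1-2\gamma}\,\Gamma^2(1+\gamma)\,\frac{1-b(\gamma)}{\gamma},$$
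and let $\gamma_E$ denote Euler's constant.

**Theorem 4.1.** *Assume (RV).*

*(i) If $m(1-\alpha_m)\to\lambda\in\,]0,\infty[$, then $\sigma_m^2/\tau^2_{\alpha_m}\to L(\gamma,\lambda)$. The median link gives $\lambda=\log2$.*

*(ii) Let $\alpha_m=F(\xi_m)$, so that $\hat\xi_m$ and $\hat q_{\alpha_m}$ estimate the same frontier for large $m$. Then $\lambda=\Gamma(1+\gamma)^{1/\gamma}$ and, for every $\rho>0$,*
$$\lim_{m\to\infty}\frac{\sigma_m^2}{\tau_{\alpha_m}^2}\le 2e^{-\gamma_E}\log2=0.7783\ldots$$
*The bound is approached as $\rho\to\infty$.*

**Remark 4.1.** The law of $A$ in Section 2 cannot be made much more concentrated. Give $1-A$ a density proportional to $(1+\beta s)^{-3}$, and take $F(y)=1-(1-y)^{2/3}$. Then $\tau^2_{1-s}$ is proportional to $(1-s)s^2$. As $\beta\to\infty$, both $\mathbb E\tau^2_A$ and $\mathbb E\sigma^2_{m_A}$ are dominated by small $s$, since $\int_0 ds/s$ diverges. By Theorem 4.1(i), $\mathbb E\sigma^2_{m_A}/\mathbb E\tau_A^2$ tends to $L(3/2,\log2)=(3\pi/8-1/2)/\log^22>1$.

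## 5 Numerical illustration

Table 1 evaluates the limits in Theorem 4.1. The value $\rho=p+1$ corresponds to a joint density with a jump at the frontier.

Table 1: *Limiting ratio of the order-$m$ variance to the quantile variance.*

| $\rho$ | $2/3$ | $1$ | $2$ | $3$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| median link | 1.411 | 0.721 | 0.571 | 0.607 | 0.649 | 0.961 |
| common target | 0.464 | 0.500 | 0.571 | 0.613 | 0.641 | 0.778 |

The Cobb–Douglas design of Daouia and Gijbels (2011) has $\rho=2$, where both limits equal $\pi/2-1$. For $m=10$ and $n=1000$, their Table 3 reports average confidence interval lengths of about $0.0290$ and $0.0393$. The squared ratio, $0.545$, is already close to this limit. The table also shows that the gain in the usual frontier models is well above the $4\%$ guaranteed for all laws.

## 6 Conclusions

At a single linked pair of orders, the quantile frontier can be arbitrarily more precise and arbitrarily more resistant than the order-$m$ frontier. Averaging over the order, with the weights of Section 2, changes both comparisons. Under every nondegenerate bounded law, the order-$m$ family is more accurate in large samples. Under every contamination, its average squared displacement is at most $\pi\log2$ times that of the quantile family.

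The results apply unchanged to multi-output efficiency scores. These are the same two functionals applied to the scalar variable $\min_jY^{(j)}/y^{(j)}$.

We do not claim that the ratio in Theorem 2.2 is below one at every finite $N$. Our comparison at a common target needs (RV), and a distribution-free version of it remains open.

## Appendix: lemmas and proofs

### A Two kernel bounds

Let $T_m$ have density $m(1-t)^{m-1}$ on $]0,1[$. Then
$$\xi_m=\mathbb E\,q_{1-T_m},\qquad \hat\xi_m=\int_0^1\hat q_{1-t}\,m(1-t)^{m-1}dt. \tag{A.1}$$
Define
$$z(t)=\frac{1+\beta t}{\sqrt t},\qquad \Phi(s,t)=\min(1,s/t)\,(1+\beta t).$$

**Lemma A.1.** *For all $M\ge1$ and $0<s<1$,*
$$\sum_{m\ge1}p_m\,m(1-s)^{m-1}\,\mathbb E\,\Phi(s,T_m)\le \frac{2c^2M}{1+\beta s}, \tag{A.2}$$
$$\sum_{m\ge1}p_m\,m(1-s)^{m-1}\,\sqrt s\;\mathbb E\,z(T_m)\le \frac{\pi cM}{1+\beta s}. \tag{A.3}$$

**Proof** With $v=m+c\beta\ge1$, the denominator in (2.1) is
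$$(v+c)(v+c-1)=v^2+(2c-1)v-c(1-c)\ge v^2 .$$
Therefore
$$p_m\le cM/(m+c\beta)^2. \tag{A.4}$$

Put $u=1-s$. Let $G$ be geometric, with $\mathbb P(G=m)=su^{m-1}$, and independent of the $T_m$. Put $\theta_m=c\beta/(m+c\beta)$, which is nonincreasing in $m$. For nonnegative sequences $f_m$ and $g_m$, (A.4) gives
$$\begin{aligned}
J&:=\frac{1+\beta s}{M}\sum_mp_m\,mu^{m-1}(f_m+\beta g_m)\\
&\le\mathbb E\Big[\Big\{(1-\theta_G)\frac c{Gs}+\theta_G\Big\}\Big\{(1-\theta_G)f_G+\theta_G\frac{Gg_G}c\Big\}\Big].
\end{aligned} \tag{A.5}$$
We shall use Chebyshev's association inequality: a nondecreasing and a nonincreasing function of $G$ have nonpositive covariance. We also note that
$$\mathbb P(T_G>t)=\frac{s(1-t)}{s+ut}\ge1-\frac ts . \tag{A.6}$$
Thus $T_G/s$ is stochastically larger than a uniform variable on $]0,1[$.

*Proof of (A.2).* Take
$$f_m=\mathbb E\min(1,s/T_m),\qquad g_m=\mathbb E\min(T_m,s)=\frac{1-u^{m+1}}{m+1}.$$
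We must show that $J\le2c^2$. The right side of (A.5) is
$$\mathbb E\big[(1-\theta_G)^2B_0(G)+2\theta_G(1-\theta_G)B_1(G)+\theta_G^2B_2(G)\big],$$
where $B_0(m)=cf_m/(ms)$, $2B_1(m)=f_m+g_m/s$ and $B_2(m)=mg_m/c$. We bound the three coefficients in turn.

First, $B_0(m)=(c/s)\int_0^1\min(1,s/t)(1-t)^{m-1}dt$ is decreasing in $m$, and
$$\mathbb EB_0(G)=c\int_0^1\frac{\min(1,s/t)}{s+ut}\,dt=c\,\frac{(1+u)\log(1+u)}{u}\le2c^2 .$$
The last step holds because this function of $u$ is increasing.

Second, $2B_1(m)=1+\mathbb E\min(T_m/s,\,s/T_m)$. The density of $T_m$ is nonincreasing, so its law is a mixture of uniform laws on intervals $]0,as[$. For such a uniform law, the last expectation is $a/2$ if $a\le1$, and $(\frac12+\log a)/a$ if $a>1$. Both are at most $e^{-1/2}$. Hence $B_1(m)<0.81<2c^2$.

Third, $B_2$ is increasing and $cB_2(m)=1-u^{m+1}-g_m$. By (A.6), $\mathbb Eg_G\ge s/2$. Therefore
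$$c\,\mathbb EB_2(G)\le1-\frac{u^2}{1+u}-\frac{1-u}2=2-\frac{1+u}2-\frac1{1+u}\le2-\sqrt2 .$$
So $\mathbb EB_2(G)<0.85<2c^2$.

Apply Chebyshev's inequality to the terms in $B_0$ and $B_2$, and the pointwise bound to the term in $B_1$. This yields
$$J\le2c^2\,\mathbb E\big[(1-\theta_G)^2+2\theta_G(1-\theta_G)+\theta_G^2\big]=2c^2 .$$

*Proof of (A.3).* Take $f_m=\sqrt s\,\mathbb ET_m^{-1/2}$ and $g_m=\sqrt s\,\mathbb ET_m^{1/2}=f_m/(2m+1)$. Since $2c>1$, the second factor in (A.5) is at most $f_G$. Also, $f_m$ increases and $f_m/m$ decreases with $m$. Chebyshev's inequality gives
$$J\le\mathbb E(1-\theta_G)\;\mathbb E\frac{cf_G}{Gs}+\mathbb E\theta_G\;\mathbb Ef_G .$$
Here
$$\mathbb E\frac{cf_G}{Gs}=c\sqrt s\int_0^1\frac{t^{-1/2}}{s+ut}\,dt=\frac{2c\arcsin\sqrt u}{\sqrt u}\le\pi c .$$
By (A.6), $\mathbb Ef_G=\mathbb E(T_G/s)^{-1/2}\le2<\pi c$. Hence $J\le\pi c$. $\square$

### B Efficiency

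We use the following result of Székely and Móri (1985). For the increasing order statistics of an i.i.d. sample of size $N$ with finite variance, and for $i\le j$,
$$\operatorname{Cov}(Y_{(i)},Y_{(j)})\le\Big\{\frac{i(N+1-j)}{j(N+1-i)}\operatorname{Var}Y_{(i)}\operatorname{Var}Y_{(j)}\Big\}^{1/2}.$$
In particular, with $\varrho_{kl}=\{(k\wedge l)/(k\vee l)\}^{1/2}$,
$$\operatorname{Cov}(Z_k,Z_l)\le\varrho_{kl}\sqrt{V_kV_l}. \tag{B.1}$$

**Proof of Theorem 2.1** (i) The case $N=1$ is trivial, so let $N\ge2$. By (A.1), $\hat\xi_m=\sum_kw_{mk}Z_k$, where $w_{mk}=\int_{h_{k-1}}^{h_k}m(1-s)^{m-1}ds$. Put $z_k=(1+\beta h_{k-1})/\sqrt k$. From (B.1) and the inequality $2\sqrt{V_kV_l}\le V_kz_l/z_k+V_lz_k/z_l$, we get
$$\sum_mp_m\operatorname{Var}\hat\xi_m\le\sum_kD_kV_k,$$
where
$$D_k=\frac1{1+\beta h_{k-1}}\sum_mp_mw_{mk}\,I_{mk},\qquad I_{mk}=\sum_lw_{ml}\min(1,k/l)(1+\beta h_{l-1}).$$
For $t\in[h_{l-1},h_l]$ we have $\min(1,k/l)(1+\beta h_{l-1})\le\Phi(h_k,t)$. Hence
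$$I_{mk}\le\mathbb E\,\Phi(h_k,T_m). \tag{B.2}$$

Let $k\ge2$. For $s\le h_k$, we have $\Phi(h_k,t)\le(h_k/s)\Phi(s,t)$ and $(1+\beta h_k)/(1+\beta s)\le h_k/s$. So (B.2), (A.2) and (2.2) give
$$D_k\le\frac{2c^2M}{1+\beta h_{k-1}}\int_{h_{k-1}}^{h_k}\frac{h_k\,ds}{s(1+\beta s)}\le2c^2\omega_kN\int_{h_{k-1}}^{h_k}\frac{h_k^2}{s^2}\,ds=2c^2\frac k{k-1}\,\omega_k .$$
This is at most $(2c^2+2/k)\,\omega_k$.

Now let $k=1$ and $h=1/N$, so that $\omega_1=Mh/(1+\beta h)=M/(N+\beta)$. For $m\le N$,
$$w_{m1}\le mh\le e\,h\,m(1-h)^{m-1}.$$
By (B.2) and (A.2) at $s=h$, these orders contribute at most $2ec^2\omega_1$ to $D_1$.

For $m>N$, we use $w_{m1}\le1$ and $I_{m1}\le1+\beta h(1-h)^m$. The latter holds because $h_{l-1}/l\le h$ and $h_0=0$. We also have
$$\sum_{m>N}p_m=\frac{cM}{cM+N}\le\omega_1,\qquad \sup_{m>N}p_m\le\frac{\omega_1}{cM},\qquad\sum_{m>N}(1-h)^m\le\frac1{eh}.$$
These orders therefore contribute at most $\{1+1/(ec)\}\omega_1$. Altogether $D_1\le4.15\,\omega_1\le(2c^2+4)\,\omega_1$, which proves (i).

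(ii) Since $s\wedge t-st=(s\wedge t)(1-s\vee t)$, we have
$$(s\wedge t-st)\,r(s)r(t)\le\Big(\frac{s\wedge t}{s\vee t}\Big)^{1/2}\tau_{1-s}\tau_{1-t}.$$
Insert this in (2.3) and use $2\tau_{1-s}\tau_{1-t}\le\tau_{1-s}^2z(t)/z(s)+\tau_{1-t}^2z(s)/z(t)$. This gives
$$\sigma_m^2\le\int_0^1\frac{\tau_{1-s}^2}{1+\beta s}\,m(1-s)^{m-1}\,\mathbb E\,\Phi(s,T_m)\,ds .$$
Multiply by $p_m$, sum over $m$ and apply (A.2). $\square$

**Lemma B.1.** *For fixed $M$ and $F$ with bounded support, $N\sum_mp_m(\mathbb E\hat\xi_m-\xi_m)^2\to0$.*

**Proof** Define $\Psi:[0,1]\to\ell^2$ by $\Psi(a)=(a^m/m)_{m\ge1}$. By (A.4), $p_m\le cM/m^2$. Minkowski's inequality then gives
$$\Big\{N\sum_mp_m(\mathbb E\hat\xi_m-\xi_m)^2\Big\}^{1/2}\le\sqrt{cM}\int_0^\varphi\sqrt N\,\big\|\mathbb E\Psi(\hat F(y))-\Psi(F(y))\big\|\,dy .$$
Fix $y<\varphi$ and put $u=F(y)<1$. Since $\|\Psi'(a)\|=(1-a^2)^{-1/2}\le(1-a)^{-1/2}$, we have
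$$\|\Psi(a)-\Psi(u)\|\le2\big|\sqrt{1-a}-\sqrt{1-u}\big|\le\frac{2|a-u|}{\sqrt{1-u}} .$$
As $\operatorname{Var}\hat F(y)=u(1-u)/N$, the integrand is at most $2$.

Moreover, $\Psi$ is bounded, and it is smooth near $u$. Its first-order Taylor remainder at $u$ is therefore bounded by $C_u(a-u)^2$ on $[0,1]$. Since $\hat F(y)$ is unbiased, the integrand is $O(N^{-1/2})$ for each $y$. Dominated convergence ends the proof. $\square$

**Proof of Theorem 2.2** *Upper bound.* Let $v>0$ be the variance of $F$, and put $W_N=\sum_k\omega_kV_k\le R_q(N)$. By (2.2), $1/(MN)\le\omega_k\le M/N$. By the Cauchy–Schwarz inequality, $\sum_kV_k\ge N^{-1}\operatorname{Var}\sum_kZ_k=v$. Hence $W_N\ge v/(MN)$.

For fixed $k$, the bounded variable $Z_k$ tends to $\varphi$ in probability, so $V_k\to0$. For every fixed $K$, it follows that
$$\sum_k\frac{\omega_kV_k}k\le\frac MN\sum_{k\le K}V_k+\frac{W_N}K=\Big(\frac1K+o(1)\Big)W_N .$$
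Theorem 2.1(i) and Lemma B.1 now give $R_\xi(N)\le\{2c^2+4/K+o(1)\}W_N$. Let $K\to\infty$.

*Sharpness.* Take $\gamma=1/\rho\le1/2$, so that $q_{1-s}=1-s^\gamma$. Then
$$\mathbb E\tau_A^2\le M\gamma^2\int_0^1s^{2\gamma-1}ds=M\gamma/2 .$$
Rescale (2.3) by $(s,t)=(a/m,a'/m)$. By Fatou's lemma,
$$\liminf_{m\to\infty,\ \gamma\to0}\frac{\sigma_m^2}{\gamma^2m^{1-2\gamma}}\ge\int_0^\infty\!\!\int_0^\infty\frac{e^{-a-a'}}{a\vee a'}\,da\,da'=2\log2 .$$
Since $p_m\sim cM/m^2$, we have for each fixed $m_0$
$$2\gamma\sum_{m\ge m_0}p_m\,m^{1-2\gamma}\to cM\qquad(\gamma\to0). \tag{B.3}$$
Consequently $\liminf_{\gamma\to0}\mathbb E\sigma^2_{m_A}/\mathbb E\tau_A^2\ge2c\log2$.

It remains to pass to the actual risks, for fixed $\gamma$. The asymptotic normality of each $\hat\xi_m$ (Cazals et al 2002) and Fatou's lemma give $\liminf_NNR_\xi(N)\ge\mathbb E\sigma_{m_A}^2$. We now show that $NR_q(N)\to\mathbb E\tau_A^2$.

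Write $\hat q_{1-s}=1-S^\gamma$, where $S$ is Beta$(k,N+1-k)$ with $k=\lfloor Ns\rfloor+1$. We have $|S^\gamma-s^\gamma|\le s^{\gamma-1}|S-s|$. For fixed $s$, $\mathbb E(S-s)^4=O(N^{-2})$, so the delta method and uniform integrability give $N\,\mathbb E(S^\gamma-s^\gamma)^2\to\tau_{1-s}^2$.

For $s\ge1/N$, we have $\mathbb E(S-s)^2\le(k+1)/N^2\le3s/N$. This provides the integrable majorant $3s^{2\gamma-1}$. For $s<1/N$, the mean squared error is at most $2N^{-2\gamma}$, so this range contributes at most $2MN^{-2\gamma}$ to $NR_q(N)$. Thus $NR_q(N)\to\mathbb E\tau_A^2$. Together with the upper bounds already proved, this gives both limits. $\square$

### C Robustness

**Proof of Theorem 3.1** Put $\Delta(s)=\hat q^*_{1-s}-\hat q_{1-s}$. By (A.1) and the Cauchy–Schwarz inequality,
$$(\hat\xi_m^*-\hat\xi_m)^2\le\mathbb E\,z(T_m)\int_0^1\frac{\Delta^2(s)}{z(s)}\,m(1-s)^{m-1}ds .$$
Multiply by $p_m$ and sum over $m$. By (A.3), the result is at most $\pi c\int_0^1\Delta^2(s)M(1+\beta s)^{-2}ds$, as claimed.

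For sharpness, let $0<\gamma<1/2$ and $\delta(s)=s^{\gamma-1/2}\,\mathbb 1(s\le\varepsilon)$. Raise each $Z_k$ by $\delta(k/N)$. This preserves the ordering and changes at most $\varepsilon N$ outputs. Then $0\le\Delta\le\delta$, and $\Delta\to\delta$ almost everywhere as $N\to\infty$. Hence
$$\mathbb E_A(\hat q_A^*-\hat q_A)^2\le\frac M{2\gamma},\qquad \liminf_N\,\mathbb E_A(\hat\xi^*_{m_A}-\hat\xi_{m_A})^2\ge\sum_mp_m\{\mathbb E\delta(T_m)\}^2 .$$
By rescaling and Fatou's lemma, $m^{\gamma-1/2}\,\mathbb E\delta(T_m)$ has lower limit at least $\Gamma(1/2)=\sqrt\pi$ as $m\to\infty$ and $\gamma\to0$. By (B.3), the ratio of the two displacements can be brought arbitrarily close to $\pi c$. $\square$

### D High orders

**Proof of Theorem 4.1** (i) Fix a small $s_0>0$. Since $r$ is integrable, the region $s\vee t>s_0$ contributes an exponentially small amount to (2.3). On the remaining region, substitute $(s,t)=(a/m,a'/m)$. Potter's bounds (Bingham et al 1987, Theorem 1.5.6) justify dominated convergence, and we obtain
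$$\sigma_m^2\sim\frac{r^2(1/m)}m\int_0^\infty\!\!\int_0^\infty(a\wedge a')(aa')^{\gamma-1}e^{-a-a'}\,da\,da' .$$
The integral is $\Gamma^2(\gamma)$ times the expected minimum of two independent Gamma$(\gamma)$ variables. Their mean absolute difference is $2\gamma b(\gamma)$, so the integral equals $\Gamma^2(1+\gamma)\{1-b(\gamma)\}/\gamma$. Finally, $\tau^2_{\alpha_m}\sim\lambda^{2\gamma-1}r^2(1/m)/m$, which proves (i).

(ii) The same argument and Karamata's theorem give, for each $\lambda>0$,
$$\varphi-\xi_m=\int_0^1(1-s)^mr(s)\,ds\sim\Gamma(\gamma)\frac{r(1/m)}m,\qquad\varphi-q_{1-\lambda/m}\sim\frac{\lambda^\gamma}\gamma\,\frac{r(1/m)}m .$$
By monotonicity, $m(1-\alpha_m)\to\Gamma(1+\gamma)^{1/\gamma}$. The limit in (i) is then the product
$$\frac{\Gamma(1+\gamma)^{1/\gamma}}{1+\gamma}\times\frac{(1+\gamma)\{1-b(\gamma)\}}\gamma . \tag{D.1}$$

The first factor is at most $e^{-\gamma_E}$. Indeed, $\gamma\log(1+\gamma)-\log\Gamma(1+\gamma)-\gamma_E\gamma$ and its derivative vanish at $0$. Its second derivative is
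$$(1+\gamma)^{-1}+(1+\gamma)^{-2}-\sum_{j\ge1}(j+\gamma)^{-2}\ge0 .$$

For the second factor, let $H(t)=(2/\pi)\arcsin\sqrt t$. The number $b(\gamma)$ is the $\gamma$th moment of the distribution $H$. So the factor equals $(1+\gamma)\int_0^1t^\gamma\{H(t)/t\}\,dt$. Also $\int_0^1\{H(t)/t\}\,dt=2\log2$.

The function $H(t)/t$ decreases on $]0,1/2]$ and is at most $1$ on $[1/2,1]$. Hence $H(t)/t-2\log2$ changes sign exactly once, from positive to negative, at some point $t_0$. It follows that
$$\int_0^1t^\gamma\Big\{\frac{H(t)}t-2\log2\Big\}dt=\int_0^1(t^\gamma-t_0^\gamma)\Big\{\frac{H(t)}t-2\log2\Big\}dt\le0 .$$
So the second factor in (D.1) is at most $2\log2$. Both factors tend to their bounds as $\gamma\to0$. $\square$
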